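# How Many Units Must Be Compared in the Robust Analysis of Panels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary response panel model with unrestricted fixed effects, and errors required only to be independent of the covariates, bounds on slopes come from comparing units with different covariate values. With two periods, comparisons of pairs are known to be sharp. This paper studies comparisons of $k$ units in longer panels. When the data come from a conventional random effects process there is an exact threshold. Let $Q$ be the largest probability that the individual effect places on an interval as long as the range of the covariate index. If $kQ\le 1$, the comparisons exclude no parameter value, however long the panel. If $kQ>1$, they determine the slope up to scale as the panel lengthens. Thus pairwise bounds cannot sign a binary covariate's coefficient when it is smaller than the interquartile range of a normal individual effect. With $T$ periods, detecting an effect takes exactly $T!$ units in the worst case, no fixed number of units is sharp once $T\ge3$, and approximate sharpness takes $T$ units up to logarithmic factors.

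## 1 Introduction

This paper concerns panel models with two kinds of latent variable: a fixed effect about which nothing is assumed, and time-varying errors assumed only to be independent of the covariates. Chesher, Rosen and Zhang (2024), henceforth CRZ, remove the fixed effect by projection. That leaves one system of inequalities for each covariate value, the systems being linked by a common unknown error distribution.

To bound the slopes alone, that distribution must be removed too. Remark 8 of CRZ does this by setting one covariate value against another, and their Appendix C shows that nothing is lost in the two period binary model. How many covariate values, or equivalently how many units, must be compared at once when there are more periods?

One might expect pairs to lose little, and to lose less as the panel lengthens. The following example shows otherwise.

**Example 1.** For $t\in[T]\equiv\{1,\dots,T\}$ let
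$$Y_t=1[Z_t\beta+C+U_t\ge0].\tag{1}$$
Let $Z$ have support $\{0,1\}^T$, let the $U_t$ be independent logistic variables, and let $C\sim N(0,\sigma^2)$, with $Z$, $U$ and $C$ mutually independent. The analyst assumes only that $U$ and $Z$ are independent.

If $0<\beta\le1.34\sigma$, the pairwise bounds are the whole real line for every $T$, although the sharp set is $(0,\infty)$ for all large $T$. If $\beta=\sigma/10$, comparisons of 25 units exclude nothing at any $T$, while comparisons of 26 units determine the sign for all large $T$.

The reason is as follows. Two units with the same errors and distant fixed effects have outcome sequences that are ordered period by period, and ordered sequences can be explained by any slope. The data reveal each unit's outcome distribution separately, so it is enough that the fixed effects *can be matched* far apart. A dispersed distribution allows this for a few units but not for many.

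Section 2 discusses earlier work and Section 3 defines the identified set of order $k$. Section 4 establishes the threshold, and extends its negative half to correlated effects, dynamics and endogenous explanatory variables. Section 5 gives worst case results for a fixed number of periods.

## 2 Related literature

The closest work is CRZ, which builds on Chesher and Rosen (2017). Its two period pairwise bounds are those of Aristodemou (2021). Khan, Ponomareva and Tamer (2016) also compare pairs of covariate values, in censored panels. Chesher, Rosen and Zhang (2026) develop the projection method under moment, quantile and exchangeability restrictions.

Botosaru, Loh and Muris (2026) compute sharp sets by linear programming. In a probit design with dependence between the fixed effect and the errors, they find that five periods are needed to sign the slope. There the error distribution is known, so each covariate value can be examined alone. No comparison across units is needed under the conditional stationarity restriction of Manski (1987) either.

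In instrumental variable models it is known that adding instrument values can bring new restrictions. Bonet (2001) showed that the inequality of Pearl (1995) is incomplete for a three-valued instrument. See also Kédagni and Mourifié (2020), Kaido and Ponomarev (2025) and Boushehrian et al. (2026). Inequality (4) below sums probabilities of mutually contradictory events, as in Finkelstein and Shpitser (2020). Sakaguchi (2021) observes that a pairwise set for a censored duration model can miss restrictions involving triples. I know of no earlier result that determines how many units must be compared in a panel model, or relates that number to the dispersion of the fixed effect.

Three devices are borrowed. The coupling in Theorem 1(a) is that of systematic sampling (Madow, 1949), which also solves one dimensional transport problems with repulsive costs (Colombo, De Pascale and Di Marino, 2015). The construction for Theorem 4 uses variables with a constant sum, as in the theory of joint mixability (Wang and Wang, 2016). The proof of Theorem 5(a) samples from an optimal mixed strategy, as in Lipton and Young (1994).

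## 3 Identified sets of order $k$

**Notation.** *Each $Z_t$ is a row vector of length $p$, and $zb$ is the vector with components $z_tb$. The support of $Z=(Z_1,\dots,Z_T)$ is $\mathcal R_Z$, and $P_z$ is the distribution of $Y$ given $Z=z$. Superscripts index units. The $t$th unit vector is $e_t$. A chain is a collection of vectors in $\{0,1\}^T$ that is totally ordered componentwise. A coupling is a joint distribution with given marginals.*

Throughout, $T\ge2$ and $\mathcal R_Z$ is bounded. The data are generated by (1), with $U$ absolutely continuous and independent of $Z$. The fixed effect may depend on $(Z,U)$ in any way. As in Remark 8 of CRZ, conditions are imposed at every $z\in\mathcal R_Z$, using versions of the conditional distributions that satisfy the model at every $z$.

For a candidate slope $b\in\mathbb R^p$ define
$$\mathcal U(y,z;b)\equiv\{u: z_sb+u_s>z_tb+u_t\ \text{ whenever } y_s=1,\ y_t=0\}.\tag{2}$$
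This open set differs from the $U^*$ set of CRZ by a Lebesgue null set. For $\mathcal T\subseteq\{0,1\}^T$ let $\mathcal S(\mathcal T,z;b)\equiv\bigcup_{y\in\mathcal T}\mathcal U(y,z;b)$.

Say that an absolutely continuous distribution $G$ *fits $z$ at $b$* if there is a coupling of $Y\sim P_z$ and $U\sim G$ with $U\in\mathcal U(Y,z;b)$ almost surely. By Theorem 1 and Corollary 1 of CRZ, this holds if and only if
$$P_z(\mathcal T)\le G(\mathcal S(\mathcal T,z;b))\quad\text{for all }\mathcal T,\tag{3}$$
and the sharp identified set for the slope is
$$\Theta_I=\{b:\text{some }G\text{ fits every }z\in\mathcal R_Z\text{ at }b\}.$$
Define the *identified set of order $k$* by
$$\Theta_k\equiv\{b:\text{for all }z^1,\dots,z^k\in\mathcal R_Z,\text{ some }G\text{ fits }z^1,\dots,z^k\text{ at }b\}.$$

**Lemma 1.** *Some $G$ fits $z^1,\dots,z^k$ at $b$ if and only if $P_{z^1},\dots,P_{z^k}$ have a coupling $(Y^1,\dots,Y^k)$ with $\bigcap_i\mathcal U(Y^i,z^i;b)\ne\emptyset$ almost surely.*

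**Proof.** Given $G$, draw $U\sim G$ and then draw each $Y^i$ from its conditional distribution given $U$ in the $i$th coupling. Conversely, the intersection is open and takes finitely many values. Choose a ball inside each nonempty one, and draw $U$ uniformly from the ball corresponding to $(Y^1,\dots,Y^k)$. ∎

Hall's theorem is used in the following form. Take two measures of equal total mass on the two sides of a finite bipartite graph. They have a coupling supported on the edges if and only if every set on the first side has mass at most that of its neighbours.

### Remarks

1. There is the ordering $\Theta_1\supseteq\Theta_2\supseteq\dots\supseteq\Theta_I\ni\beta$. Since $U$ can be rescaled, each set is invariant under multiplication by positive numbers. At best the slope is determined up to scale.

2. The outer set in Remark 8 of CRZ contains $\Theta_2$. If $G$ fits $z$ and $z'$, then for any test set $\mathcal S$, the number $G(\mathcal S)$ lies between the containment probability at $z$ and the hitting probability at $z'$.

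3. More generally, take any conditional moment inequality involving $k$ independently sampled units that is valid whenever the model holds with slope $b$. It is satisfied if $b\in\Theta_k$, because the $k$ conditional distributions entering it can then be generated with slope $b$. So $\Theta_k$ limits every method built on such inequalities, including pairwise difference methods when $k=2$.

4. If $b\in\Theta_k$ and the sets $\mathcal S(\mathcal A_i,z^i;b)$, $i\in[k]$, are pairwise disjoint, then (3) gives
$$\sum_{i=1}^kP_{z^i}(\mathcal A_i)\le1.\tag{4}$$

## 4 Panels with dispersed fixed effects

The concentration function of the fixed effect is
$$Q(r)\equiv\sup_a\mathbb P[a\le C<a+r].$$

### 4.1 Comparisons that exclude nothing

**Theorem 1.** *Let $k\ge2$, and suppose that for each $t$ the index $Z_t\beta$ lies in an interval of length $r>0$. Then $\Theta_k=\mathbb R^p$ under either of the following conditions.*

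*(a) $C$ is independent of $(Z,U)$ and $Q(r)\le1/k$.*

*(b) For every $z$, almost every $u$ and every $a$,*
$$\mathbb P[\,|C-a|<r\mid Z=z,U=u]\le\frac1{2k-2}.$$

Neither condition involves $T$ or the distribution of the errors. The proof uses a property of chains.

**Lemma 2.** *If $y^1,\dots,y^k$ form a chain, then $\bigcap_i\mathcal U(y^i,z^i;b)\neq\emptyset$ for all $z^1,\dots,z^k$ and all $b$.*

**Proof.** Take $u=L\sum_jy^j$, where $L$ exceeds every $|z^i_sb-z^i_tb|$. If $y^i_s=1$ and $y^i_t=0$, the chain property gives $y^j_s\ge y^j_t$ for all $j$. Hence $u_s-u_t\ge L$, and the inequality in (2) holds. ∎

**Proof of Theorem 1.** Fix $z^1,\dots,z^k$. By Lemmas 1 and 2 it suffices to couple the $P_{z^i}$ so that the outcomes form a chain. If (1) produces $y$ from $(z,c,u)$ and $y'$ from $(z',c',u)$, then
$$c'\ge c+r\quad\Longrightarrow\quad y'\ge y.\tag{5}$$

(a) Let $H$ be the distribution function of $C$ and $H^{-1}$ its quantile function. Take $\xi$ uniform on $[0,1)$ and independent of $U$, and put
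$$C^i\equiv H^{-1}\big((\xi+i/k)\bmod 1\big),\qquad Y^i_t\equiv1[z^i_t\beta+C^i+U_t\ge0].$$
Each $Y^i$ has distribution $P_{z^i}$.

Once sorted, consecutive $C^i$ have the form $a=H^{-1}(v)$ and $a'=H^{-1}(v+1/k)$. Since $\mathbb P[C<a]\le v$, the hypothesis gives $\mathbb P[C<a+r]\le v+1/k$. If $a'<a+r$, then $H$ equals $v+1/k$ throughout $[a',a+r)$, which is possible for only countably many $v$. So almost surely the $C^i$ are at least $r$ apart, and by (5) the outcomes form a chain.

(b) Fix $u$ and let $P^u_z$ be the distribution of $Y$ given $(Z,U)=(z,u)$. By (5), any outcome in the support of $P^u_{z}$ is incomparable with a draw from $P^u_{z'}$ with probability at most $1/(2k-2)$.

Suppose the first $j<k$ distributions $P^u_{z^i}$ have been coupled to form a chain. Join a possible value of $(Y^1,\dots,Y^j)$ to an outcome in the support of $P^u_{z^{j+1}}$ when together they form a chain. By a union bound, every vertex on either side has neighbours of mass at least $1-j/(2k-2)\ge1/2$.

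A nonempty set of mass at most $1/2$ therefore has neighbours of at least its own mass. A set of mass above $1/2$ is adjacent to every vertex on the other side. Hall's theorem extends the coupling to $j+1$ units, and by induction to $k$ units.

Finally, the vectors of marginals of chain-valued couplings form a convex polytope. It contains $(P^u_{z^1},\dots,P^u_{z^k})$ for almost every $u$. Since $U$ and $Z$ are independent, averaging over $u$ shows that it contains $(P_{z^1},\dots,P_{z^k})$. ∎

### 4.2 Comparisons that determine the slope up to scale

Consider now a sequence of panels indexed by $T$, with a common slope $\beta\neq0$.

**Restriction L1.** $\mathcal R_Z=\mathcal X^T$ for a compact set $\mathcal X$. Either $p=1$ and $\mathcal X$ has at least two points, or $\mathcal X$ is convex with nonempty interior. Let $r\equiv\max_{\mathcal X}x\beta-\min_{\mathcal X}x\beta$.

**Restriction L2.** The errors are the first $T$ terms of a stationary ergodic sequence whose marginal distribution function is continuous and strictly increasing.

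**Restriction L3.** There are $\rho<r$, $M<\infty$ and $\nu>0$ such that, for all $T$ and all $z^1,\dots,z^k$, some closed interval $I\subseteq[-M,M]$ of length $\rho$ satisfies
$$\sum_{i=1}^k\mathbb P[C\in I\mid Z=z^i]\ge1+\nu.$$

These restrictions describe the process generating the data. The analyst does not impose them.

**Theorem 2.** *Under L1–L3, for every $\varepsilon>0$ and all sufficiently large $T$,*
$$\{\lambda\beta:\lambda>0\}\ \subseteq\ \Theta_I\ \subseteq\ \Theta_k\ \subseteq\ \left\{b\ne0:\left\|\frac b{\|b\|}-\frac\beta{\|\beta\|}\right\|<\varepsilon\right\}.$$

The proof uses the following observation about sequences that cross.

**Lemma 3.** *Suppose $y_s>y'_s$ and $y_t<y'_t$. If $(z_s-z'_s)b\le(z_t-z'_t)b$, then $\mathcal U(y,z;b)$ and $\mathcal U(y',z';b)$ are disjoint.*

**Proof.** A common point would satisfy $z_sb+u_s>z_tb+u_t$ and $z'_tb+u_t>z'_sb+u_s$. Adding these contradicts the hypothesis. ∎

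**Proof of Theorem 2.** The first two inclusions follow from Remark 1. For the last, assume $\varepsilon\le2$ and let $\mathcal B$ be the compact set of unit vectors at distance at least $\varepsilon$ from $\beta/\|\beta\|$. One inequality of the form (4) will exclude every nonnegative multiple of every $b\in\mathcal B$.

*Step 1: a finite set of covariate values.* There are a finite set $\mathcal X_0\subseteq\mathcal X$ and $\delta>0$ with the following property. For every $\zeta\in[-\rho,\rho]$ and $b\in\mathcal B$, some $d,d'\in\mathcal X_0-\mathcal X_0$ satisfy
$$d\beta>\zeta+\delta,\qquad d'\beta<\zeta-\delta,\qquad db<d'b.\tag{6}$$

If $p=1$, then $b$ and $\beta$ have opposite signs. Take the two extreme points of $\mathcal X$, choose $d,d'$ with $d\beta=r=-d'\beta$, and take $\delta<r-\rho$.

In the convex case, fix $(\zeta,b)$. Since $|\zeta|<r$, there is an interior point $d_0$ of $\mathcal X-\mathcal X$ with $d_0\beta=\zeta$. The row vector $v\equiv(\beta/\|\beta\|-b)^\top$ satisfies $v\beta>0>vb$. For small $h>0$, the points $d=d_0+hv$ and $d'=d_0-hv$ lie in $\mathcal X-\mathcal X$ and satisfy (6) for some $\delta>0$. They continue to do so in a neighbourhood of $(\zeta,b)$. Cover $[-\rho,\rho]\times\mathcal B$ by finitely many such neighbourhoods and take the smallest $\delta$.

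*Step 2: units and events.* To each $w=(w^1,\dots,w^k)\in\mathcal X_0^k$ assign its own block $B_w$ of $n\equiv\lfloor T/|\mathcal X_0|^k\rfloor$ consecutive periods. Put $z^i_t=w^i$ for $t\in B_w$, and fill any remaining periods arbitrarily. Let $I$ be the interval that L3 provides for these $z^i$.

Define $F(c)\equiv\mathbb P[c+U_t\ge0]$. By L2 there is $\eta>0$ such that
$$F(c+\delta)-F(c)>2\eta\quad\text{whenever }|c|\le M+\max_{\mathcal X}|x\beta|.$$
Write $\bar y_w$ for the average of $y$ over $B_w$, and define
$$\mathcal A_i\equiv\{y:\text{for some }c\in I,\ \ |\bar y_w-F(w^i\beta+c)|\le\eta\ \text{ for all }w\}.$$

Let $E$ be the event that
$$\sup_c\Big|\frac1n\sum_{t\in B_w}1[c+U_t\ge0]-F(c)\Big|\le\eta\quad\text{for all }w.$$
The number of blocks is fixed, so the Glivenko–Cantelli theorem for stationary ergodic sequences gives $\mathbb P[E]\to1$. The event $E$ is independent of $Z$. Given $Z=z^i$, the events $E$ and $C\in I$ together imply $Y\in\mathcal A_i$. Hence for large $T$,
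$$\sum_iP_{z^i}(\mathcal A_i)\ge1+\nu-k(1-\mathbb P[E])>1.\tag{7}$$

*Step 3: disjointness.* Let $b\in\mathcal B$ and $i\ne j$. Take $y\in\mathcal A_i$ and $y'\in\mathcal A_j$, with associated values $c,c'\in I$. Apply (6) with $\zeta=c'-c$, and choose $w,\tilde w$ with $w^i-w^j=d$ and $\tilde w^i-\tilde w^j=d'$.

Then $w^i\beta+c>w^j\beta+c'+\delta$, so $\bar y_w>\bar y'_w$ and some $s\in B_w$ has $y_s>y'_s$. In the same way some $t\in B_{\tilde w}$ has $y_t<y'_t$. For any $\lambda\ge0$,
$$(z^i_s-z^j_s)\lambda b=\lambda db\le\lambda d'b=(z^i_t-z^j_t)\lambda b.$$
By Lemma 3 the sets $\mathcal S(\mathcal A_i,z^i;\lambda b)$ are pairwise disjoint. Then (4) and (7) show that $\lambda b\notin\Theta_k$. ∎

When the fixed effect is independent of the other variables, the two theorems meet exactly.

**Corollary 1.** *Let L1 and L2 hold. Let $C$ be independent of $(Z,U)$, with a distribution that does not depend on $T$. Define*
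$$k^*\equiv\lfloor1/Q(r)\rfloor+1.$$
*If $k<k^*$, then $\Theta_k=\mathbb R^p$ for every $T$. If $k\ge k^*$, the conclusion of Theorem 2 holds.*

**Proof.** If $k<k^*$ then $Q(r)\le1/k$, and Theorem 1(a) applies. The case $k=1$ is covered by Lemmas 1 and 2. If $k\ge k^*$, some interval $[a,a+r)$ has probability above $1/k$. So does $[a,a+\rho]$ for some $\rho<r$, which gives L3. ∎

For a normal fixed effect with standard deviation $\sigma$, one has $Q(r)=2\Phi(r/2\sigma)-1$. The table shows, to three decimals, the largest $r/\sigma$ at which comparisons of $k$ units exclude nothing at every $T$.

| $k$ | 2 | 3 | 5 | 10 | 25 |
|---|---|---|---|---|---|
| $r/\sigma$ | 1.349 | 0.861 | 0.507 | 0.251 | 0.100 |

In Example 1, $r=\beta$. When $\beta=\sigma/10$, $1/Q(r)\approx25.08$, so $k^*=26$.

### Remarks

5. The gap can occur in a short panel. Let $Z$ have support $\{0,1\}^3$ and let $\beta=1.3$. Let $C\sim N(-0.65,1)$ and let the $U_t$ be uniform on $[-0.2,0.2]$, with all these variables independent. Then $Q(1.3)\approx0.484$, so $\Theta_2=\mathbb R$. For $b\le0$, Lemma 3 and (4) give
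$$\sum_{i=1}^3\mathbb P[Y=e_i\mid Z=e_i]\le1.$$
Each term is at least $\mathbb P[-1.1<C<-0.2]\approx0.347$. Hence $\Theta_3=(0,\infty)$.

6. With correlated effects the critical number of units still has order $1/r$ for small $r$. If the density of $C$ given $(Z,U)$ is at most $K$, Theorem 1(b) applies whenever $k\le1+1/(4Kr)$. Conversely, suppose that $\mathbb P[|C|\le M\mid Z=z]\ge1/2$ for all $z$ and $T$, and that $r\le4M$. Covering $[-M,M]$ by intervals of length $r/2$ gives L3 whenever $k>2\lceil4M/r\rceil$.

7. Corollary 1 does not rest on covariate values of probability zero. In that setting $P_z$ is continuous in $z$, and the inequalities (6) and (7) are strict. So each $b$ excluded in the proof is also excluded by all nearby tuples of covariate values.

### 4.3 Dynamics and endogenous explanatory variables

The leading example of CRZ is
$$Y_{1t}=1[\alpha Y_{2t}+Z_t\beta+\gamma Y_{1t-1}+C+U_t\ge0],$$
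with $Y_{2t}$ endogenous and the initial condition unobserved. Define $\Theta_k$ for $(\alpha,\beta,\gamma)$ as before, using the $U^*$ sets of this model.

**Corollary 2.** *Let $Y_2$ be bounded, and suppose that for each $t$ the index $\alpha Y_{2t}+Z_t\beta+\gamma Y_{1t-1}$ lies in an interval of length $r$. Under condition (a) or (b) of Theorem 1, $\Theta_k$ is the whole parameter space.*

**Proof.** Implication (5) uses only the range of the index, so it holds for the vectors $Y_1$ whatever the values of $Y_2$ and the initial condition. The proof of Theorem 1 therefore couples $Y_1^1,\dots,Y_1^k$ in a chain. In case (a), draw $Y^i_1$ from its conditional distribution given $(z^i,C^i,U)$.

Next draw each $Y_2^i$ from its conditional distribution given $(z^i,Y_1^i)$. At any candidate parameter value the index is bounded. So for large $L$, a unit ball around $L\sum_iY_1^i$ lies in all $k$ of the $U^*$ sets, as in Lemma 2. Draw the errors uniformly from that ball. ∎

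Under these conditions, comparisons of $k$ units cannot detect state dependence either.

## 5 Short panels

This section returns to model (1), with $T$ fixed and no condition on the fixed effect.

For an ordering $\omega$ of $[T]$ let $\mathcal W_\omega\equiv\{u:u_{\omega(1)}>\dots>u_{\omega(T)}\}$. Let $\mathcal C_\omega$ be the chain of $T+1$ outcomes whose ones occupy an initial segment of $\omega$. If $zb+u\in\mathcal W_\omega$, then $u\in\mathcal U(y,z;b)$ exactly when $y\in\mathcal C_\omega$.

Say that a distribution $\pi$ on orderings *generates* $P_z$ if the two have a coupling with $Y\in\mathcal C_\omega$ almost surely. Thus $G$ fits $z$ at $b$ if and only if the distribution of the ordering of $zb+U$ generates $P_z$.

### 5.1 Detecting an effect

**Theorem 3.** *(a) If $\Theta_I\ne\mathbb R^p$, then $0\notin\Theta_{T!}$.*

*(b) For every $T\ge2$ there is a process with $p=1$ and independent standard normal errors for which $\Theta_{T!-1}=\mathbb R$ and $\Theta_{T!}=\Theta_I=(0,\infty)$.*

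The proof rests on the freedom to rescale the errors.

**Lemma 4.** *If one distribution $\pi$ generates $P_z$ for all $z$ in some subset of $\mathcal R_Z$, then at every $b$ some $G$ fits all $z$ in that subset.*

**Proof.** Put mass $\pi(\omega)$ on a ball in $\mathcal W_\omega$ on which all differences between coordinates exceed $\sup_{z,s,t}|z_sb-z_tb|$ in absolute value. Then $zb+U$ has the same ordering as $U$ for every $z$. ∎

**Proof of Theorem 3.** Suppose $0\in\Theta_{T!}$. The distributions generating $P_z$ form a compact convex subset of a simplex of dimension $T!-1$. Any $T!$ of these subsets have a common point, so by Helly's theorem they all do. Lemma 4 then gives $\Theta_I=\mathbb R^p$, which proves (a). Part (b) is proved in Appendix A. ∎

So $T!$ is the smallest order that is informative whenever the sharp set is. It equals two only when $T=2$.

### 5.2 Sharpness

Recovering the whole sharp set is harder than detecting an effect.

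**Theorem 4.** *For every $T\ge3$ and every $k$ there is a process with $p=2$ and finite $\mathcal R_Z$ for which $\Theta_k\ne\Theta_I$.*

The proof is in Appendix B.

### 5.3 Approximate sharpness

For finite $\mathcal R_Z$, measure the failure of $b$ by the smallest achievable worst violation of (3):
$$D(b)\equiv\inf_G\ \max_{z,\mathcal T}\ \big\{P_z(\mathcal T)-G(\mathcal S(\mathcal T,z;b))\big\}.$$
Only the masses that $G$ gives to finitely many cells matter, so the infimum is attained. Hence $D(b)=0$ exactly when $b\in\Theta_I$.

**Theorem 5.** *(a) If $\mathcal R_Z$ is finite and $b\in\Theta_k$, then*
$$D(b)\le\sqrt{\frac{2T\log(kT^2)}{k}}.$$

*(b) For all $k\ge2$ and $n\ge1$ there is a process with $T=2nk$ and $p=1$ for which $\Theta_k=\mathbb R$ and $D(0)\ge1-k2^{-n}$.*

The proof is in Appendix C. The bound in (a) does not depend on $p$ or on the number of covariate values. Taking $n=\lceil\log_22k\rceil$ in (b) gives $D(0)\ge1/2$. So the number of units needed to guarantee a fixed accuracy below $1/2$ lies between constant multiples of $T/\log T$ and $T\log T$.

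## 6 Concluding remarks

Uninformative pairwise bounds need not mean that the model with unrestricted fixed effects is uninformative. Under conventional data generating processes, the pairwise set can be the whole parameter space at every panel length while the sharp set shrinks to a ray. The number of units that must be compared is governed by the dispersion of the fixed effect relative to the variation in the index. Inequalities of the simple form (4) attain that number.

Three matters are left open. Theorem 2 gives no rate in $T$. It does not cover several discrete covariates, although Theorem 1 does. And for dynamic models only the negative half of the threshold has been proved.

## Appendix A: Proof of Theorem 3(b)

**The process.** Let $\beta=1$ and $U\sim N(0,I_T)$. There is one covariate value $z^\tau$ for each ordering $\tau$, given by $z^\tau_{\tau(j)}=\epsilon j$ for a small $\epsilon>0$.

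Let $\pi^\tau$ be the distribution of the ordering of $z^\tau+U$. The number
$$a\equiv\pi^\tau(\tau)=\mathbb P[U_{\tau(j)}-U_{\tau(j+1)}>\epsilon\ \text{ for all }j<T]$$
is the same for all $\tau$ and is less than $1/T!$. As $\epsilon\to0$, every $\pi^\tau(\omega)$ tends to $1/T!$.

Given $Z=z^\tau$ and realized ordering $\omega$, choose $C$ so that $Y=0$ if $\omega=\tau$, and so that $Y$ is uniform on the nonempty set $\mathcal C_\omega\setminus\mathcal C_\tau$ otherwise. Then $P_{z^\tau}(\mathcal C_\tau)=a$.

**All $T!$ values together determine the sign.** If $b\le0$, then $u\in\mathcal W_\tau$ implies $z^\tau b+u\in\mathcal W_\tau$. So any $G$ fitting $z^\tau$ has $G(\mathcal W_\tau)\le P_{z^\tau}(\mathcal C_\tau)=a$. Summing over $\tau$ gives $1\le T!\,a$, which is false. Hence $\Theta_{T!}=\Theta_I=(0,\infty)$.

**A connected graph.** Fix $\tau$, and link two orderings different from $\tau$ if their chains share an outcome outside $\mathcal C_\tau$. This graph is connected. To see this, relabel periods so that $\tau$ is the identity, and identify outcomes with their sets of ones.

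Any $\omega\ne\tau$ has an initial segment $A\notin\mathcal C_\tau$, and its largest element $m$ is at least 2. The ordering $\omega$ shares $A$ with an ordering that begins with $m$. That ordering shares $\{m\}$ with one that begins with $m$ and ends with 1. The latter shares $\{2,\dots,T\}$ with the reverse of $\tau$. None of the shared sets is in $\mathcal C_\tau$, so every vertex is connected to the reverse of $\tau$.

**Any $T!-1$ values exclude nothing.** Omit $z^{\tau_0}$. Let $\pi$ put mass $a$ on each ordering other than $\tau_0$, and the remaining mass on $\tau_0$. By Lemma 4 it suffices to show that $\pi$ generates $P_{z^\tau}$ for each $\tau\ne\tau_0$.

Match the mass $a$ on $\tau$ with the outcome 0. There remain the orderings other than $\tau$ and the outcomes outside $\mathcal C_\tau$, each with total mass $1-a$. For a set $\Sigma$ of these orderings let $\mathcal N(\Sigma)\equiv\bigcup_{\omega\in\Sigma}\mathcal C_\omega\setminus\mathcal C_\tau$.

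If $\Sigma$ contains all of them, Hall's condition holds with equality. If $\Sigma$ is a nonempty proper subset, connectedness provides an ordering $\omega'\notin\Sigma\cup\{\tau\}$ whose chain meets $\mathcal N(\Sigma)$. Therefore
$$P_{z^\tau}(\mathcal N(\Sigma))\ge\pi^\tau(\Sigma)+\pi^\tau(\omega')/T\ge\pi(\Sigma).$$
The last inequality holds for small $\epsilon$ because $\pi$ and $\pi^\tau$ both tend to the uniform distribution. Hall's theorem completes the proof. ∎

## Appendix B: Proof of Theorem 4

**Covariates.** Take $m$ with $3m>k$. Treat the first three periods cyclically, modulo 3. For $j\in[3]$ and $i\in[m]$ define $z^{ji}$ by
$$z_j=(0,0),\qquad z_{j+1}=(i,-1),\qquad z_{j+2}=(-m-2,0),$$
with $z_t=(0,0)$ for $t>3$.

For a slope $b=(1,\kappa)^\top$ with $0\le\kappa\le(m+2)/3$, put $v_j\equiv u_j-u_{j+1}+\kappa$. Then $v_1+v_2+v_3=3\kappa$. By (2),
$$u\in\mathcal U(e_{j+1},z^{ji};b)\quad\Longrightarrow\quad v_j<i.\tag{8}$$
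The converse holds if $v_1,v_2,v_3>0$ and the $u_t$ with $t>3$ are sufficiently low.

Below, *placing mass at $v$* means spreading it over a small ball of values of $u$. The centre of the ball has the stated $v$, which has positive noninteger coordinates, and has sufficiently low $u_t$ for $t>3$. The ball is small enough that no $v_j$ crosses an integer.

**The process.** Let $\Delta_m$ be the set of $n\in\{0,1,\dots\}^3$ with $n_1+n_2+n_3=m$, and let $\mathbf 1=(1,1,1)$. The true slope has $\kappa=(m+1)/3$. For a small $\lambda>0$, place mass $1-\lambda$ uniformly at the points $n+\frac13\mathbf 1$ with $n\in\Delta_m$. Place mass $\lambda$ at $(m-1,0,0)+\frac23\mathbf 1$. All these points have coordinate sum $m+1$, as required.

Given $Z=z^{ji}$, choose $C$ so that $Y=e_{j+1}$ if $v_j<i$ and $Y=0$ otherwise. Write $a_{ji}\equiv P_{z^{ji}}(\{e_{j+1}\})$. For every $v\in\mathbb R^3$,
$$\sum_{j,i}1[v_j<i]=3m-\sum_j\min\{m,\max(\lfloor v_j\rfloor,0)\}.\tag{9}$$
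It follows that $\sum_{j,i}a_{ji}=2m+\lambda$.

**A slope outside $\Theta_I$.** Let $b$ have $\kappa=(m+2)/3$. Then $\sum_j\lfloor v_j\rfloor>m-1$ for every $u$, so (9) is at most $2m$. By (3) and (8), a distribution fitting every $z^{ji}$ would give $\sum a_{ji}\le2m$. Thus $b\notin\Theta_I$.

**The same slope is in $\Theta_{3m-1}$.** Let $\mathcal P\subset\mathbb R^{3m}$ be the convex hull of the vectors $(1[n_j<i])_{j,i}$ for $n\in\Delta_m$. It lies in the hyperplane on which the coordinates sum to $2m$.

It also affinely spans that hyperplane. Suppose that $\sum_{j,i}w_{ji}1[n_j<i]$ is constant on $\Delta_m$. For $j\neq j'$ and $i\in[m]$, take $n\in\Delta_{m-1}$ with $n_j=i-1$ and $n_{j'}=0$. Comparing $n+e_j$ with $n+e_{j'}$ gives $w_{ji}=w_{j'1}$. So all the $w_{ji}$ are equal.

The average $\bar a$ of the generating vectors is therefore interior to $\mathcal P$ relative to the hyperplane, and $a\to\bar a$ as $\lambda\to0$. Omit any one covariate value $z^{j_0i_0}$, and subtract $\lambda$ from the corresponding coordinate of $a$. The resulting vector lies in the hyperplane, and for small $\lambda$ it lies in $\mathcal P$. Hence some distribution $\pi$ on $\Delta_m$ has $\pi[n_j<i]=a_{ji}$ for all $(j,i)\ne(j_0,i_0)$.

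Place mass $\pi(n)$ at $n+\frac23\mathbf 1$, which has coordinate sum $m+2=3\kappa$. By the converse of (8), this distribution fits at $b$ every covariate value except the omitted one. So $b\in\Theta_{3m-1}\subseteq\Theta_k$. ∎

## Appendix C: Proof of Theorem 5

**(a)** Let $u$ range over the points lying on none of the hyperplanes $z_sb+u_s=z_tb+u_t$, for $z\in\mathcal R_Z$ and $s\ne t$. These points form finitely many open cells, and each $\mathcal S(\mathcal T,z;b)$ is, on this domain, a union of cells. By the minimax theorem for finite games there is a distribution $\mu$ on pairs $(z,\mathcal T)$ with
$$D(b)=\mathbb E_\mu[P_z(\mathcal T)]-\max_u\mu[u\in\mathcal S(\mathcal T,z;b)].$$

Draw $k$ pairs independently from $\mu$ and write $\mathcal S^i\equiv\mathcal S(\mathcal T^i,z^i;b)$. Since $b\in\Theta_k$, some $G$ fits the $k$ covariate values drawn. Hence
$$\frac1k\sum_iP_{z^i}(\mathcal T^i)\le\frac1k\sum_iG(\mathcal S^i)\le\max_u\frac1k\sum_i1[u\in\mathcal S^i].$$
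Take expectations and symmetrize with independent random signs $\epsilon_i$ to obtain
$$D(b)\le\mathbb E\max_u\Big\{\frac1k\sum_i1[u\in\mathcal S^i]-\mu[u\in\mathcal S]\Big\}\le2\,\mathbb E\max_u\frac1k\sum_i\epsilon_i\big(1[u\in\mathcal S^i]-\tfrac12\big).$$

Given the draws, the vector $(1[u\in\mathcal S^i])_i$ is constant on each cell of an arrangement of at most $k\binom T2$ hyperplanes in $\mathbb R^T$. So it takes at most $N\equiv(1+k\binom T2)^T\le(kT^2)^T$ values.

The expected maximum of $N$ sums $\sum_i\epsilon_ix_i$, each with $\|x\|\le R$, is at most $R\sqrt{2\log N}$. With $R=\sqrt k/2$ this gives $D(b)\le\sqrt{2\log N/k}$, which proves (a).

**(b)** Divide the periods into $k$ groups of $2n$. For each $n$-element subset $A$ of $[2n]$, let $z^A$ repeat the indicator vector of $A$ in every group. There are $\binom{2n}n\ge2^n$ such covariate values.

Let $\beta=1$, let $C$ be uniform on $[k]$, and let $U_t$ be uniform on $(-g-1,-g)$ for $t$ in group $g$. Take these variables independent of each other and of $Z$. Then $r=1$ and $Q(1)=1/k$, so $\Theta_k=\mathbb R$ by Theorem 1(a).

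Given $Z=z^A$, the outcome has ones in the groups before $C$, the pattern $A$ in group $C$, and zeros afterwards. Let $\mathcal T_A$ be the set of these $k$ outcomes, so that $P_{z^A}(\mathcal T_A)=1$.

The sets $\mathcal T_A$ are disjoint, and the number of ones in their members takes only $k$ values. A chain contains at most one outcome with any given number of ones, so each $\mathcal C_\omega$ meets at most $k$ of the $\mathcal T_A$. Consequently every $G$ satisfies
$$\sum_AG(\mathcal S(\mathcal T_A,z^A;0))\le k.$$
Some term is at most $k2^{-n}$, and so $D(0)\ge1-k2^{-n}$. ∎
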